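\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pd}{\varphi_\dagger}
\newcommand{\pf}{\varphi_{K_F}}
\newcommand{\eor}{\varepsilon_{\mathrm{or}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Necessary and sufficient conditions for optimal fair estimation\\ using Instrumental Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

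\begin{document}
\maketitle

\begin{abstract}
A score which solves an ill-posed equation $K\varphi=r$ can be made approximately fair by adding a penalty $\rho\|F\varphi\|^2$ to the Tikhonov criterion. Centorrino, Florens and Loubes stated a rate of convergence for this estimator under three range conditions on the fairness operator $F$. We replace these conditions by one inequality, which involves only $K$ and the null space of $F$, and we prove that it is necessary and sufficient. When it holds, the estimator attains the minimax rate, and their bound is valid for every $F$ with closed range. When it fails, no choice of the tuning parameters attains this rate, even with knowledge of the solution. The inequality covers constraints of infinite rank which the earlier conditions exclude, and we show by examples that the earlier conditions are not sufficient. We then give a weaker inequality which is necessary and sufficient for the rate to be attainable by any method. Under this inequality a two-step estimator attains the rate, with no upper limit on the smoothness. With a data-driven parameter, its worst-case error is within a factor $3$ of the minimax error whenever the fair solutions exist.
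\end{abstract}

\section{Introduction}

Scores learned from historical data are used to allocate credit, jobs and university places, and they inherit the disparities contained in these data. A fairness constraint limits the way in which a score may depend on a sensitive variable, such as gender or ethnic origin. It can be enforced while the model is fitted or afterwards, and either exactly or approximately. For regression with exogenous covariates, the statistical cost of such constraints has been studied in detail. We refer to \cite{CS}, \cite{FS}, \cite{Feng} and references therein.

Less is known when the covariates are endogenous. Let $X=(Z,S)$ collect the characteristics $Z$ of an individual and a sensitive attribute $S$, and suppose that
\[
Y=\pd(X)+U,\qquad E[U|W]=0,
\]
for an instrument $W$. The score $\pd\in L^2(X)$ then solves the linear inverse problem $K\varphi=r$, with $K\varphi=E[\varphi(X)|W]$ and $r=E[Y|W]$ \cite{NP,DFFR,CR}. Centorrino, Florens and Loubes \cite{CFL} describe the fair scores in this model as the null space $\cN$ of a linear operator $F$. Their two notions of fairness can be written as follows.

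\begin{definition}[Statistical parity]\label{def:parity}
The mean score is the same in every group. This corresponds to $F\varphi=E[\varphi(X)|S]-E[\varphi(X)]$.
\end{definition}

\begin{definition}[Irrelevance in prediction]\label{def:irr}
The score is a function of $Z$ alone. This corresponds to $F\varphi=\varphi-E[\varphi(X)|Z]$.
\end{definition}

The target is the fair solution $\pf$, which minimizes $\|r-K\varphi\|$ over $\cN$. Given an estimate $\hat r$ with $\|\hat r-r\|^2\le 1/\delta$, the approximately fair estimator of \cite{CFL} is
\begin{equation}\label{eq:est}
\hat\varphi_{\alpha,\rho}=\arg\min_\varphi\left(\|\hat r-K\varphi\|^2+\alpha\|\varphi\|^2+\rho\|F\varphi\|^2\right).
\end{equation}
The main result of that paper, Theorem 4.5 of the arXiv version, is the bound
\begin{equation}\label{eq:rate}
\|\hat\varphi_{\alpha,\rho}-\pf\|^2=O\left(\alpha^\beta+\frac1{\rho^2}+\frac1{\alpha\delta}\right).
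\end{equation}
It is stated under a source condition of order $\beta\le2$ on $\pd$ and three range conditions on $F$, labelled [A4]--[A6]. After tuning, it gives the rate $\delta^{-\beta/(\beta+1)}$ of the problem without constraint. The range conditions are restrictive. When $K$ is compact and $F$ has closed range they force $F$ to have finite rank, which rules out Definition \ref{def:irr} with a continuous $Z$. We shall also see that they do not imply \eqref{eq:rate}.

In this work we keep the model of \cite{CFL} and determine exactly when this rate holds. Our main result, Theorem \ref{thm:main}, replaces [A4]--[A6] by a single inequality [C1]. For an arbitrary $F$, the estimator \eqref{eq:est} can be tuned to reach the rate $\delta^{-\beta/(\beta+1)}$ on the source class if and only if [C1] holds. When $F$ has closed range, as in both definitions above, [C1] is also equivalent to \eqref{eq:rate}. Theorem \ref{thm:bias} gives the exact order of the bias for each individual $\pd$. Theorem \ref{thm:any} shows that the rate is attainable by some estimator if and only if a strictly weaker inequality [C3] holds, and that the rate cannot be improved. Under [C3], a two-step estimator satisfies \eqref{eq:rate} for every $F$ and every $\beta>0$. The two estimators can differ greatly. In an instrumental model with a binary attribute, the first converges at best logarithmically while the second converges at a polynomial rate.

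Several earlier lines of work are close to ours. Replacing an equality constraint by a large penalty is the method of weighting of numerical linear algebra \cite{VL}. Two-parameter versions for operator equations have been studied under complementarity conditions on the two operators; see \cite{SBY}. The existence of $\pf$ for every $\pd$ is the compatibility property of Corach, Maestripieri and Stojanoff \cite{CMS}. Converse theorems for Tikhonov regularization with one parameter are due to Neubauer \cite{Neu}, and were developed further in \cite{And} and \cite{HW}. Applied to the restriction of $K$ to $\cN$, they settle the case $\rho=\infty$, and the form of [C1] is modelled on the symmetrized variational inequality of \cite{And}. They do not describe the interaction between the fair and unfair parts of the estimator when $\rho$ is finite. The main step of our proof is to show that the optimal rate forces compatibility, which in turn controls this interaction. Recent work on instrumental regression treats functionals of equations without a solution \cite{Shen} and misspecified kernel estimators \cite{BVB}, rather than the estimator \eqref{eq:est}.

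\section{Examples in Econometrics}

We describe two instrumental models, one for each definition of fairness. We return to them in Section \ref{sec:ill}.

\subsection{An IV model with an endogenous sensitive attribute}\label{sec:ex1}

Let $Z$ be uniform on $[0,1]$, let $S$ be an independent Bernoulli variable with parameter $1/2$, and put $f=2S-1$. The operator of Definition \ref{def:parity} is $F\varphi=\ip{\varphi}{f}f$. Take a uniformly bounded orthonormal basis $(\phi_j)_{j\ge1}$ of the centered functions in $L^2(X)$, and let $\psi_j(w)=\sqrt2\cos(\pi jw)$. For a small $a>0$, the function
\[
1+a\sum_{j\ge1}j^{-2}\phi_j(x)\psi_j(w)
\]
is a positive density with respect to the product of the law of $X$ and the uniform law on $[0,1]$, and it has these two laws as marginals. If $(X,W)$ has this density, then $K1=1$ and $K\phi_j=aj^{-2}\psi_j$. The choice of the basis does not affect the degree of ill-posedness. It determines the position of the constraint relative to $K$.

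\subsection{An IV model with an exogenous sensitive attribute}\label{sec:ex2}

Let $W$ be uniform on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $S$ be binary, with $p(w)=\Pr(S=1|W=w)$ bounded away from $0$ and $1$, and put $p_1=p$, $p_0=1-p$. Set $Z=W+V$ modulo $2\pi$, where $V$ is a standard Laplace variable independent of $(W,S)$. The instruments are $(W,S)$.

Write $\varphi_s=\varphi(\cdot,s)$ and $D=\Id-d^2/dz^2$. Convolution with the law of $V$ is the operator $D^{-1}$. Hence $Z$ is uniform, and $f_s=D^{-1}p_s$ is the conditional probability of $S=s$ given $Z$. We obtain
\begin{equation}\label{eq:circle}
(K\varphi)_s=D^{-1}\varphi_s,\qquad (K^*K\varphi)_s=\frac1{f_s}D^{-1}\left(p_sD^{-1}\varphi_s\right),\qquad E[\varphi|Z]=f_0\varphi_0+f_1\varphi_1 .
\end{equation}
We impose Definition \ref{def:irr}. Here $K$ is compact and injective, and $F$ is an orthogonal projection of infinite rank.

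\section{Fairness and compatibility for Inverse Problems}

Let $\cE$ be a real Hilbert space. Let $K$ be a linear operator from $\cE$ to another Hilbert space with $\|K\|\le1$, as is the case for a conditional expectation. The fairness operator $F$ is any closed, densely defined operator from $\cE$ to a Hilbert space, with null space $\cN\ne\{0\}$. We denote by $P$ and $P^\perp$ the orthogonal projections onto $\cN$ and $\cN^\perp$, and by $K_F$ the restriction of $K$ to $\cN$. We put
\[
A=K^*K,\qquad A_F=K_F^*K_F=PA|_{\cN},\qquad B=F^*F .
\]
The operator $B$ is self-adjoint with null space $\cN$. We write $\cR$ and $\cD$ for ranges and domains, and $\alpha+A$ for $\alpha\Id+A$.

As in \cite{CFL}, the operators are known and we observe\footnote{Our $\delta$ is the $\delta_n$ which appears in the bounds and proofs of \cite{CFL}, so it tends to infinity. We let it vary continuously.}
\[
\hat r=K\pd+U_n,\qquad \|U_n\|\le\eta=\delta^{-1/2}.
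\]
The constants in $O(\cdot)$ may depend on $K$, $F$, $\beta$ and $\pd$. They do not depend on $\alpha\in(0,1]$, $\rho\in(0,\infty]$, $\delta\ge1$ or $U_n$. The upper bounds hold for each realization of the noise, so they apply to a random $U_n$.

The assumptions of \cite{CFL} are the following.
\begin{itemize}
\item {\bf [A1]} $r=K\pd$ for some $\pd\in\cE$.
\item {\bf [A2]} $A$ is injective.
\item {\bf [A3]} $\pd=A^{\beta/2}v$ for some $v\in\cE$, where $\beta>0$. In \cite{CFL}, $\beta\le2$.
\item {\bf [A4]} $\cR(B)\subset\cR(A)$.
\item {\bf [A5]} $\cR(B)\subset\cR(A^{1/2})$.
\item {\bf [A6]} $BP^\perp\pd\in\cR(A^{(\gamma+1)/2})$ for some $\gamma\ge\beta$.
\end{itemize}
We keep [A1] and [A2] throughout, and we do not assume [A4]--[A6]. Some statements use the next condition, which holds with $\kappa=1$ for Definitions \ref{def:parity} and \ref{def:irr}.
\begin{itemize}
\item {\bf [R]} $F$ has closed range. Equivalently, $\|F\varphi\|^2\ge\kappa\|P^\perp\varphi\|^2$ on $\cD(F)$ for some $\kappa>0$.
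\end{itemize}
Under [R], $B\ge\kappa$ on $\cN^\perp$ and $\cR(B)=\cN^\perp$. The range of a compact operator contains no closed subspace of infinite dimension. Therefore [A4] and [A5] fail in the model of Section \ref{sec:ex2}, whatever the function $p$.

The fair solution need not exist. A function $y\in\cN$ minimizes $\|K(x-y)\|$ if and only if $A_Fy=PAx$. By [A2], $A_F$ is injective and has dense range in $\cN$.

\begin{definition}
Let $\cD(Q)=\{x\in\cE:\ PAx\in\cR(A_F)\}$ and $Qx=A_F^{-1}PAx$. The fair solution exists if and only if $\pd\in\cD(Q)$, and then $\pf=Q\pd$.
\end{definition}

The operator $Q$ is a closed, possibly unbounded, oblique projection onto $\cN$. It satisfies
\begin{equation}\label{eq:dual}
\ip{Qx}{A_Fh}=\ip{x}{Ah},\qquad x\in\cD(Q),\ h\in\cN .
\end{equation}
By the Riesz representation theorem and the density of $\cR(A_F)$,
\begin{equation}\label{eq:crit}
x\in\cD(Q)\text{ and }\|Qx\|\le c\quad\Longleftrightarrow\quad|\ip{x}{Ah}|\le c\|A_Fh\|\ \text{ for all }h\in\cN .
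\end{equation}

Let $G_t=\one_{[t,\infty)}(A)$. We introduce three conditions. Each asks for a constant $C$ such that the stated inequality holds for every $h\in\cN$.
\begin{itemize}
\item {\bf [C1]} $\|A^{1+\beta/2}h\|\le C\|A_Fh\|^{1-\beta/2}\|A_F^2h\|^{\beta/2}$, for a given $\beta\in(0,2]$.
\item {\bf [C2]} $\|Ah\|\le C\|A_Fh\|$.
\item {\bf [C3]} $\sup_{t>0}t\|G_th\|\le C\|A_Fh\|$.
\end{itemize}
These conditions depend on $F$ only through its null space. By \eqref{eq:crit} and the closed graph theorem, [C2] holds if and only if $\cD(Q)=\cE$. This is the compatibility of the pair $(A,\cN)$ in the sense of \cite[Proposition 3.3]{CMS}. In that case $Q$ is bounded and we write $q=\|Q\|$. Condition [C3] is the weak-type version of [C2].

We shall use two dyadic decompositions. For $j\ge0$, let
\[
t_j=2^{-j},\qquad \Delta_j=\one_{(t_j/2,t_j]}(A_F),\qquad \Gamma_j=\one_{(t_j/2,t_j]}(A).
\]
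The projections $\Delta_j$ sum to the identity of $\cN$, and the $\Gamma_j$ sum to the identity of $\cE$.

\begin{proposition}\label{prop:comp}
Suppose that $\|A^\mu\Delta_j\|\le Mt_j^\mu$ for some $\mu>1$, some $M$ and all $j\ge0$. Then [C2] holds. In particular [C1] implies [C2], and [C2] implies [C3].
\end{proposition}

\begin{proof}
We have $\|\Gamma_kA\Delta_j\|\le2^{-k}$. Writing $\Gamma_kA=(\Gamma_kA^{1-\mu})A^\mu$, we also have $\|\Gamma_kA\Delta_j\|\le2^{(k+1)(\mu-1)}M2^{-j\mu}$. Moreover $\|\Delta_jh\|\le2^{j+1}\|\Delta_jA_Fh\|$ for $h\in\cN$. Hence
\[
\|\Gamma_kAh\|\le\sum_{j\ge0}c_{k-j}\|\Delta_jA_Fh\|,\qquad
c_l=\begin{cases}2^{1-l},&l\ge0,\\ 2^\mu M\,2^{l(\mu-1)},&l<0.\end{cases}
\]
The sequence $(c_l)$ is summable, so Young's inequality in $\ell^2$ gives $\|Ah\|\le(\sum_lc_l)\|A_Fh\|$. Condition [C1], applied to $h\in\cR(\Delta_j)$, gives the hypothesis with $\mu=1+\beta/2$. Finally $t\|G_th\|\le\|Ah\|$.
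\end{proof}

For $y\in\cN$ and $\alpha>0$, let
\[
b_\alpha(y)=\|\alpha(\alpha+A_F)^{-1}y\|
\]
be the Tikhonov bias of $y$ in the restricted problem. It is nondecreasing in $\alpha$, while $b_\alpha(y)/\alpha$ is nonincreasing. The next statement is an operator form of an equivalence in \cite[Theorem 12]{And}. We include the short proof.

\begin{proposition}\label{prop:C1}
Let $0<\beta\le2$. Condition [C1] holds if and only if, for every $\pd$ satisfying [A3], $\pf$ exists and $b_\alpha(\pf)=O(\alpha^{\beta/2})$. In that case $b_\alpha(\pf)\le C\|v\|\alpha^{\beta/2}$, with the constant $C$ of [C1].
\end{proposition}

\begin{proof}
Whenever $\pf$ exists, \eqref{eq:dual} reads
\begin{equation}\label{eq:dualv}
\ip{\pf}{A_Fh}=\ip{v}{A^{1+\beta/2}h},\qquad h\in\cN .
\end{equation}
Assume [C1]. Then $\pf$ exists by Proposition \ref{prop:comp}, and \eqref{eq:dualv} gives
\[
|\ip{\pf}{k}|\le C\|v\|\,\|k\|^{1-\beta/2}\|A_Fk\|^{\beta/2}
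\]
for $k\in\cR(A_F)$, hence for all $k\in\cN$. Take $k=\alpha(\alpha+A_F)^{-1}k'$ with $\|k'\|\le1$. Then $\|k\|\le1$ and $\|A_Fk\|\le\alpha$, which yields the bound on $b_\alpha(\pf)$.

Conversely, suppose that $b_\alpha(\pf)\le c_v\alpha^{\beta/2}$ for $\alpha\le1$. For $k\in\cN\setminus\{0\}$ and $\alpha=\|A_Fk\|/\|k\|$,
\[
|\ip{\pf}{k}|=\left|\ip{\alpha(\alpha+A_F)^{-1}\pf}{k+\alpha^{-1}A_Fk}\right|\le2c_v\|k\|^{1-\beta/2}\|A_Fk\|^{\beta/2}.
\]
Take $k=A_Fh$ and use \eqref{eq:dualv}. The vectors $A^{1+\beta/2}h/(\|A_Fh\|^{1-\beta/2}\|A_F^2h\|^{\beta/2})$, $h\ne0$, then form a weakly bounded set. By the uniform boundedness principle this set is bounded, which is [C1].
\end{proof}

Under the weakest of the three conditions, $Q$ is still bounded on each dyadic block.

\begin{proposition}\label{prop:C3}
Assume [C3]. Fix $t>0$ and put $\Lambda_k=G_{2^kt}-G_{2^{k+1}t}$ for $k\in\mathbb Z$. If $\sum_k\|\Lambda_kx\|<\infty$, then $x\in\cD(Q)$ and $\|Qx\|\le2C\sum_k\|\Lambda_kx\|$. In particular $QA^{\beta/2}$ is defined on $\cE$ and bounded for every $\beta>0$.
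\end{proposition}

\begin{proof}
For $h\in\cN$ we have $|\ip{\Lambda_kx}{Ah}|=|\ip{A\Lambda_kx}{G_{2^kt}h}|\le2C\|\Lambda_kx\|\,\|A_Fh\|$. Sum over $k$ and apply \eqref{eq:crit}. For the last claim take $t=1$. Then $\Lambda_k=0$ for $k\ge1$, and $\|\Lambda_kA^{\beta/2}v\|\le2^{(k+1)\beta/2}\|v\|$ for $k\le0$.
\end{proof}

\section{Sharp rates for the fair IV approximation}

\subsection{Fair and unfair parts of the estimator}

The estimator \eqref{eq:est} is the solution of
\begin{equation}\label{eq:normal}
(\alpha+A+\rho B)\hat\varphi_{\alpha,\rho}=K^*\hat r .
\end{equation}
We complete the family with the fully fair estimator $\hat\varphi_{\alpha,\infty}=(\alpha+A_F)^{-1}K_F^*\hat r$. For every $\rho\in(0,\infty]$ we have
\begin{equation}\label{eq:fairnormal}
P(\alpha+A)\hat\varphi_{\alpha,\rho}=PK^*\hat r .
\end{equation}
If $\pf$ exists, then $K_F^*r=A_F\pf$, so that
\begin{equation}\label{eq:full}
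\hat\varphi_{\alpha,\infty}-\pf=-\alpha(\alpha+A_F)^{-1}\pf+(\alpha+A_F)^{-1}K_F^*U_n .
\end{equation}
The first term has norm $b_\alpha(\pf)$, and the second has norm at most $\eta/(2\sqrt\alpha)$.

\begin{proposition}\label{prop:split}
Let $u=P^\perp\hat\varphi_{\alpha,\rho}$ be the unfair part of the estimator. For fixed $\alpha$ and $\hat r$, $u\to0$ as $\rho\to\infty$. Under [R], $\|u\|\le\|\hat r\|/(\kappa\rho)$. Under [C2], the errors $e=\hat\varphi_{\alpha,\rho}-\pf$ and $e_\infty=\hat\varphi_{\alpha,\infty}-\pf$ satisfy, for all $\alpha>0$ and $\rho\in(0,\infty]$,
\begin{equation}\label{eq:split}
\max\left\{\frac{\|e_\infty\|}{1+q},\ \|u\|\right\}\le\|e\|\le\|e_\infty\|+(1+q)\|u\| .
\end{equation}
\end{proposition}

\begin{proof}
Equation \eqref{eq:fairnormal} gives
\begin{equation}\label{eq:P}
P\hat\varphi_{\alpha,\rho}=(\alpha+A_F)^{-1}K_F^*(\hat r-Ku)=\hat\varphi_{\alpha,\infty}-(\alpha+A_F)^{-1}PAu .
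\end{equation}
Put $V_\alpha=\Id-K_F(\alpha+A_F)^{-1}K_F^*=\alpha(\alpha+K_FK_F^*)^{-1}$, and define $H_\alpha=\alpha+P^\perp K^*V_\alpha K$ on $\cN^\perp$. Then $0\le V_\alpha\le1$ and $\alpha\le H_\alpha\le\alpha+1$. For finite $\rho$, we project \eqref{eq:normal} onto $\cN^\perp$ and substitute \eqref{eq:P}. This gives
\begin{equation}\label{eq:schur}
(H_\alpha+\rho B)u=P^\perp K^*V_\alpha\hat r=P^\perp K^*(\hat r-K\hat\varphi_{\alpha,\infty}).
\end{equation}
The right side has norm at most $\|\hat r\|$, which proves the bound under [R]. For $\ell\in\cD(B)\cap\cN^\perp$,
\begin{equation}\label{eq:res}
(H_\alpha+\rho B)^{-1}B\ell=\rho^{-1}\left(\ell-(H_\alpha+\rho B)^{-1}H_\alpha\ell\right).
\end{equation}
The operators $(H_\alpha+\rho B)^{-1}$ have norm at most $1/\alpha$. By \eqref{eq:res} they tend to zero on $\cR(B)$, which is dense in $\cN^\perp$. Hence $u\to0$.

Under [C2], $(\alpha+A_F)^{-1}PA=(\alpha+A_F)^{-1}A_FQ$ has norm at most $q$. So \eqref{eq:P} gives $\|Pe-e_\infty\|\le q\|u\|$. Since $P^\perp e=u$, we obtain \eqref{eq:split}.
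\end{proof}

To allow for every possible tuning rule, we use the oracle error
\[
\eor(\pd,\eta)=\sup_{\|U_n\|\le\eta}\ \inf_{\alpha>0,\ 0<\rho\le\infty}\|\hat\varphi_{\alpha,\rho}-\pf\|,\qquad\eta>0 .
\]
The parameters are chosen here with knowledge of both $\pd$ and the noise. For $h\ne0$, put $\tau(h)=\|Ah\|/\|Kh\|$. The following lower bound does not require any of [C1]--[C3].

\begin{proposition}\label{prop:oracle}
If $\pf$ exists, then for every $h\in\cN\setminus\{0\}$ and every $\eta>0$,
\[
\eor(\pd,\eta)\ge\min\left\{\frac{|\ip{\pf}{h}|}{\|h\|},\ \frac{\eta}{\tau(h)}\right\}.
\]
\end{proposition}

\begin{proof}
We may assume that $\|h\|=1$ and $\ip{\pf}{h}\ge0$. Choose $U_n=-\eta Kh/\|Kh\|$. Fix any $\alpha,\rho$ and let $e=\hat\varphi_{\alpha,\rho}-\pf$. Take the inner product of \eqref{eq:fairnormal} with $h$. Since $PA\pf=PK^*r$, we get
\[
\alpha\ip{\pf+e}{h}+\ip{e}{Ah}=\ip{U_n}{Kh}=-\eta\|Kh\| .
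\]
If $\|e\|\le\ip{\pf}{h}$, the first term is nonnegative, and therefore $\|e\|\,\|Ah\|\ge\eta\|Kh\|$.
\end{proof}

\subsection{Approximate fairness}

\begin{theorem}[Characterization of the rate of the fair IV estimator]\label{thm:main}
Assume [A1] and [A2], and let $0<\beta\le2$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Condition [C1] holds.
\item[(b)] For every $\pd$ satisfying [A3], $\pf$ exists and
\[
\|\hat\varphi_{\alpha,\rho}-\pf\|^2=O\left(\alpha^\beta+\|P^\perp\hat\varphi_{\alpha,\rho}\|^2+\frac1{\alpha\delta}\right).
\]
\item[(c)] For every $\pd$ satisfying [A3], $\pf$ exists and $\eor(\pd,\delta^{-1/2})^2=O(\delta^{-\beta/(\beta+1)})$.
\end{enumerate}
Under [R], they are also equivalent to the following one.
\begin{enumerate}
\item[(d)] For every $\pd$ satisfying [A3], $\pf$ exists and
\[
\|\hat\varphi_{\alpha,\rho}-\pf\|^2=O\left(\alpha^\beta+\frac1{\rho^2}+\frac1{\alpha\delta}\right).
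\]
\end{enumerate}
\end{theorem}

The middle term in (b) is the squared distance from the estimator to the fair functions. It is observable, it tends to zero as $\rho$ grows, and it is a lower bound for the squared error. Under [C1] one may therefore take $\alpha=\delta^{-1/(\beta+1)}$ and increase $\rho$ until this term is below $\alpha^\beta$. Under [R], any $\rho\ge\alpha^{-\beta/2}$ gives the same rate. If [C1] fails, there is a structural function satisfying [A3] for which either the fair solution does not exist or every tuning rule misses this rate.

\begin{example}[Statistical parity with an exogenous attribute]\label{ex:comm}
If $A$ commutes with $P$, then $A^\mu h=A_F^\mu h$ for $h\in\cN$. Condition [C1] then follows, with $C=1$, from H\"older's inequality for the spectral measure of $A_F$. This applies to Definition \ref{def:parity} when $S$ is one of the instruments, because $A$ then fixes every function of $S$.
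\end{example}

\begin{remark}\label{rem:R}
Condition [R] cannot be dropped from (d), even under [A4]--[A6]. On a space with orthonormal basis $(\phi_j)_{j\ge1}$, let $K\phi_j=j^{-1}\phi_j$. Let $F\phi_j=2^{-j}\phi_j$ for even $j$ and $F\phi_j=0$ for odd $j$, and take $\pd=\sum_jj^{-3}\phi_j$. Then [A1]--[A6] hold with $\beta=\gamma=2$, and [C1] holds by Example \ref{ex:comm}. Take $U_n=0$ and $\rho=1/\alpha=2^j$ with $j$ even. The $j$th coordinate of $\hat\varphi_{\alpha,\rho}-\pf$ is $j^{-5}/(j^{-2}+2^{1-j})$. This is asymptotic to $(\log_2\rho)^{-3}$, so \eqref{eq:rate} fails.
\end{remark}

\begin{remark}
The proof that (c) implies (a) uses the estimators with finite $\rho$ only through \eqref{eq:fairnormal}. This equation also holds for a minimizer of the Tikhonov criterion with any penalty which is a function of $F\varphi$, or under a bound on $\|F\varphi\|$. Changing the form of the fairness penalty therefore cannot make up for the failure of [C1].
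\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (a). By Proposition \ref{prop:comp}, [C2] holds. Combining \eqref{eq:full}, \eqref{eq:split} and Proposition \ref{prop:C1}, we obtain
\[
\|\hat\varphi_{\alpha,\rho}-\pf\|\le C\|v\|\alpha^{\beta/2}+(1+q)\|P^\perp\hat\varphi_{\alpha,\rho}\|+\frac1{2\sqrt{\alpha\delta}},
\]
which is (b). Under [R], (b) implies (d) by Proposition \ref{prop:split}. Each of (b) and (d) implies (c), by taking $\alpha=\delta^{-1/(\beta+1)}$ and letting $\rho\to\infty$.

It remains to prove that (c) implies (a). Put $\mu=1+\beta/2$.

\medskip\noindent
$\bullet$ \emph{An operator inequality.} Fix $\pd=A^{\beta/2}v$. Letting $\alpha\to\infty$ shows that $\eor(\pd,\eta)\le\|\pf\|$ for all $\eta$. Together with (c), this gives a constant $c_v>0$ such that
\begin{equation}\label{eq:alleta}
\eor(\pd,\eta)\le c_v\,\eta^{\beta/(\beta+1)}\qquad\text{for all }\eta>0 .
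\end{equation}
Let $k\in\cN\setminus\{0\}$ and choose $\eta=(2c_v\tau(k))^{\beta+1}$. Then $\eta/\tau(k)$ is twice the right side of \eqref{eq:alleta}. The minimum in Proposition \ref{prop:oracle} must therefore be its first term, and
\[
|\ip{\pf}{k}|\le2^\beta c_v^{1+\beta}\|k\|\,\tau(k)^\beta .
\]
Take $k=A_Fh$, so that the left side is $|\ip{v}{A^\mu h}|$ by \eqref{eq:dualv}. Since $v$ is arbitrary, the uniform boundedness principle gives a constant $C_0$ such that
\begin{equation}\label{eq:self}
\|A^\mu h\|\le C_0\|A_Fh\|\,\tau(A_Fh)^\beta,\qquad h\in\cN\setminus\{0\}.
\end{equation}

\medskip\noindent
$\bullet$ \emph{Compatibility.} Let $M_j=t_j^{-\mu}\|A^\mu\Delta_j\|$, which is finite for each $j$. We bound the right side of \eqref{eq:self} by a power of $M_j$ smaller than one. With $\theta=1/(1+\beta)$ we have $1=(1-\theta)/2+\theta\mu$. H\"older's inequality for the spectral measure of $A$ gives $\|Ak\|\le\|Kk\|^{1-\theta}\|A^\mu k\|^\theta$. If $k\in\cR(\Delta_j)$ is nonzero, then $\|Kk\|^2=\ip{A_Fk}{k}\ge t_j\|k\|^2/2$. Hence
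\[
\tau(k)\le\left(\frac{\|A^\mu k\|}{\|Kk\|}\right)^\theta\le\left(\sqrt2M_j\,t_j^{\mu-1/2}\right)^\theta=(\sqrt2M_j)^\theta\,t_j^{1/2}.
\]
Apply \eqref{eq:self} to a unit vector $h\in\cR(\Delta_j)$. The vector $A_Fh$ lies in $\cR(\Delta_j)$ and has norm at most $t_j$. Taking the supremum over $h$, we get
\[
M_j\le C_0(\sqrt2M_j)^{\beta/(1+\beta)} .
\]
Thus $M_j\le M:=2^{\beta/2}C_0^{1+\beta}$ for all $j$, and [C2] holds by Proposition \ref{prop:comp}. In view of Proposition \ref{prop:C1}, it now suffices to show that $b_\alpha(\pf)=O(\alpha^{\beta/2})$.

\medskip\noindent
$\bullet$ \emph{The case $\beta<2$.} Take $h=A_F^{-1}\Delta_j\pf$ in \eqref{eq:dualv}. This gives $\|\Delta_j\pf\|\le2M\|v\|t_j^{\beta/2}$. Consequently
\begin{equation}\label{eq:dyadic}
b_\alpha(\pf)^2\le\sum_{j\ge0}\min\left\{1,\frac{2\alpha}{t_j}\right\}^2\|\Delta_j\pf\|^2
\le4M^2\|v\|^2\Big(\sum_{t_j\le\alpha}t_j^\beta+4\alpha^2\sum_{t_j>\alpha}t_j^{\beta-2}\Big)=O(\alpha^\beta).
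\end{equation}

\medskip\noindent
$\bullet$ \emph{The case $\beta=2$.} The last sum now produces a logarithm. Since [C2] has been established, we can reduce to $\rho=\infty$ and follow the classical saturation argument \cite{Neu,EHN}. If only finitely many $\Delta_j$ are nonzero, $A_F$ has a bounded inverse and $b_\alpha(\pf)=O(\alpha)$. Otherwise, fix $j$ with $\Delta_j\ne0$ and write $t=t_j$. Choose a unit vector $h\in\cR(\Delta_j)$ such that $\Delta_j\pf=\|\Delta_j\pf\|h$, and take $U_n=-\eta Kh/\|Kh\|$. By \eqref{eq:full},
\[
\pf-\hat\varphi_{\alpha,\infty}=\alpha(\alpha+A_F)^{-1}\pf+\frac{\eta}{\|Kh\|}(\alpha+A_F)^{-1}A_Fh .
\]
By the choice of $h$, the two terms have a nonnegative inner product. For $\alpha\ge t$ the first has norm at least $b_t(\pf)$. For $\alpha\le t$ the second has norm at least $\eta/(3\sqrt t)$. By \eqref{eq:split} and \eqref{eq:alleta}, with $c=(1+q)c_v$,
\[
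\min\left\{b_t(\pf),\ \frac{\eta}{3\sqrt t}\right\}\le(1+q)\,\eor(\pd,\eta)\le c\,\eta^{2/3}.
\]
For $\eta=(6c)^3t^{3/2}$, the second term of the minimum equals $2c\,\eta^{2/3}$. Hence $b_t(\pf)\le36c^3t$. This holds along a sequence $t\to0$, and $b_\alpha(\pf)/\alpha$ is nonincreasing. Therefore $b_\alpha(\pf)\le36c^3\alpha$ for all $\alpha>0$, which completes the proof.
\end{proof}

\subsection{Exact order of the bias}

Theorem \ref{thm:main} concerns a whole source class. Under [C2] and [R], the bias can also be determined for each structural function, with no source condition. We write $\varphi_{\alpha,\rho}$ for the estimator computed with $U_n=0$.

\begin{theorem}[Two-sided bound on the bias]\label{thm:bias}
Assume [C2] and [R], and let $\pd\in\cE$. Let $\ell\in\cN^\perp$ solve $B\ell=A(\pd-\pf)$. For $\alpha\le1$ and $\rho\ge1/\kappa$,
\[
\frac1{4+q}\left(b_\alpha(\pf)+\frac{\|\ell\|}\rho\right)\le\|\varphi_{\alpha,\rho}-\pf\|\le3(1+q)\left(b_\alpha(\pf)+\frac{\|\ell\|}\rho\right).
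\]
Moreover, for every $y\in\cN$,
\begin{equation}\label{eq:compare}
\frac{b_\alpha(y)}{1+q}\le\|\alpha(\alpha+A)^{-1}Q^*y\|\le(1+q)\,b_\alpha(y).
\end{equation}
\end{theorem}

The regularization bias and the penalization bias thus cannot cancel. The first has the order of the ordinary Tikhonov bias of $Q^*Q\pd$. The second vanishes only if $\pd$ is fair, so the term $1/\rho^2$ in \eqref{eq:rate} is exact for every unfair structural function.

\begin{proof}
The vector $\ell$ exists because $PA(\pd-\pf)=0$. We use the notation of Proposition \ref{prop:split} with $U_n=0$ and $\rho$ finite, so that $\|e_\infty\|=b_\alpha(\pf)$. The right side of \eqref{eq:schur} is $B\ell-P^\perp Ae_\infty$. Since $\|H_\alpha\|\le2$ and $\|(H_\alpha+\rho B)^{-1}\|\le1$, identity \eqref{eq:res} gives $\|u\|\le3\|\ell\|/\rho+\|e_\infty\|$. The upper bound follows from \eqref{eq:split}.

The projection of \eqref{eq:normal} onto $\cN^\perp$ reads $\alpha u+\rho Bu=B\ell-P^\perp Ae$. Hence
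\[
\ell/\rho=u+(\rho B)^{-1}(\alpha u+P^\perp Ae),
\]
and $\|\ell\|/\rho\le3\|e\|$. Adding the inequality $\|e_\infty\|\le(1+q)\|e\|$ gives the lower bound.

For \eqref{eq:compare}, let $h=(\alpha+A_F)^{-1}y$ and $k=(\alpha+A)^{-1}Q^*y$. By \eqref{eq:dual}, $Q^*A_Fh=Ah$. So $Q^*y=\alpha Q^*h+Ah$, and $\|k\|\le(1+q)\|h\|$. Since $QP=P$, we also have $y=PQ^*y=\alpha Pk+A_FQk$, and $\|h\|\le(1+q)\|k\|$.
\end{proof}

We can now say exactly what must replace [A6] when [A4] and [R] hold. For $0<\beta\le2$, let
\[
\cE_\beta=\left\{x\in\cE:\ \|\alpha(\alpha+A)^{-1}x\|=O(\alpha^{\beta/2})\right\}.
\]
This linear space contains $\cR(A^{\beta/2})$, and therefore $\cR(A)$.

\begin{proposition}\label{prop:A4}
Let $0<\beta\le2$.
\begin{enumerate}
\item[(i)] Assume [A4] and [R]. Then [C2] holds. For a given $\pd$ satisfying [A3], the bound \eqref{eq:rate} holds if and only if $\pd-\pf\in\cE_\beta$. In particular, $\cN^\perp\subset A\cE_\beta$ implies [C1].
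\item[(ii)] If $\cN^\perp$ has finite dimension, then [A4], [C2] and [C3] are equivalent, and [C1] is equivalent to $\cN^\perp\subset A\cE_\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $\cN^\perp\subset\cR(A)$, so $A^{-1}$ is bounded on $\cN^\perp$ by the closed graph theorem. Since $\ip{A^{-1}g}{g}\ge\|g\|^2$, the operator $P^\perp A^{-1}$ is invertible on $\cN^\perp$. Given $x\in\cE$, choose $g\in\cN^\perp$ with $P^\perp A^{-1}g=P^\perp x$. Then $y=x-A^{-1}g$ lies in $\cN$ and $A_Fy=PAx$. This proves [C2].

By \eqref{eq:full} and Proposition \ref{prop:split}, the bound \eqref{eq:rate} holds if and only if $b_\alpha(\pf)=O(\alpha^{\beta/2})$. For the necessity, take $U_n=0$ and let $\rho$ and $\delta$ tend to infinity. By \eqref{eq:compare}, this condition means that $Q^*\pf\in\cE_\beta$. Now $Q^*\pf-\pf\in\cN^\perp\subset\cE_\beta$ and $\pd\in\cE_\beta$, which gives the equivalence. The last claim follows from $A(\pd-\pf)\in\cN^\perp$ and Theorem \ref{thm:main}.

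(ii) Here [R] holds automatically, so [A4] implies [C2], which implies [C3]. Under [C3], $\cD(Q)$ is dense by Proposition \ref{prop:C3}. It is closed because it contains $\cN$, which is closed and has finite codimension. So [C2] holds. Under [C2], $A(\Id-Q)$ maps $\cN^\perp$ injectively into itself, hence onto itself, and [A4] holds.

If [C1] holds, then so does [A4]. By (i) and Theorem \ref{thm:main}, $\cE_\beta$ contains $(\Id-Q)\cR(A^{\beta/2})$. This subspace is dense in the finite-dimensional space $\cR(\Id-Q)=A^{-1}\cN^\perp$, so it is equal to it. Thus $\cN^\perp\subset A\cE_\beta$. The converse is contained in (i).
\end{proof}

Part (ii) applies to statistical parity with finitely many groups. It shows that the functions which define the constraint need essentially the regularity $\beta+2$, whereas [A6] only provides $\beta+1$.

\section{Estimation by projection after regularization}\label{sec:two}

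When [C1] fails, the rate may still be reached by imposing fairness after the regularization step. We start from the unconstrained spectral cut-off estimator and move it towards its image under $Q$:
\[
\check\varphi_\alpha=A^{-1}G_\alpha K^*\hat r,\qquad
\tilde\varphi_{\alpha,\rho}=\frac{\check\varphi_\alpha+\rho\,Q\check\varphi_\alpha}{1+\rho},\qquad
\tilde\varphi_{\alpha,\infty}=Q\check\varphi_\alpha .
\]
The unfair part of $\tilde\varphi_{\alpha,\rho}$ is that of $\check\varphi_\alpha$ divided by $1+\rho$. Such convex combinations of a predictor and its fair version are used in \cite{CS} for exogenous regression. A projection step also appears in \cite[Section 4.1]{CFL}, with $P$ in place of $Q$, and it estimates the different target $P\pd$.

Let $\Phi_\beta=\{A^{\beta/2}v:\|v\|\le1\}$. Since $\check\varphi_\alpha\in\cR(A^{\beta/2})$, the two-step estimator is well defined as soon as $\Phi_\beta\subset\cD(Q)$. In that case the minimax error is
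\[
\varepsilon_\beta(\eta)=\inf_T\ \sup_{\pd\in\Phi_\beta}\ \sup_{\|U_n\|\le\eta}\|T(\hat r)-\pf\| ,
\]
where $T$ ranges over all maps with values in $\cE$. To choose $\alpha$ without knowing $\beta$, we use Morozov's discrepancy principle \cite{EHN}:
\[
\hat\alpha=\max\left\{\alpha\in(0,1]:\ \|\hat r-K\check\varphi_\alpha\|\le2\eta\right\}.
\]
The residual equals $\|\one_{[0,\alpha)}(KK^*)\hat r\|$. It is nondecreasing and left-continuous in $\alpha$, and it is at most $\eta+\sqrt\alpha\|\pd\|$. So the maximum exists.

\begin{theorem}[Optimal fair estimation]\label{thm:any}
Assume [A1] and [A2], and let $\beta>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Condition [C3] holds.
\item[(b)] $\Phi_\beta\subset\cD(Q)$ and, uniformly over $\pd\in\Phi_\beta$,
\[
\|\tilde\varphi_{\alpha,\rho}-\pf\|^2=O\left(\alpha^\beta+\frac1{\rho^2}+\frac1{\alpha\delta}\right).
\]
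\item[(c)] $\Phi_\beta\subset\cD(Q)$ and $\varepsilon_\beta(\delta^{-1/2})^2=O(\delta^{-\beta/(\beta+1)})$.
\end{enumerate}
Suppose now only that $\Phi_\beta\subset\cD(Q)$. Then, for all $\eta\le1$, $\pd\in\Phi_\beta$ and $\|U_n\|\le\eta$,
\begin{equation}\label{eq:three}
\|\tilde\varphi_{\hat\alpha,\infty}-\pf\|\le3\,\varepsilon_\beta(\eta).
\end{equation}
If moreover $A_F$ has no bounded inverse, then
\begin{equation}\label{eq:lower}
\limsup_{\delta\to\infty}\ \delta^{\beta/(\beta+1)}\,\varepsilon_\beta(\delta^{-1/2})^2\ge\frac14 .
\end{equation}
\end{theorem}

Condition [C3] does not involve $\beta$. A fairness constraint therefore preserves the usual rate either for every degree of smoothness or for none. By \eqref{eq:lower}, the rates of Theorems \ref{thm:main} and \ref{thm:any} cannot be improved when the restricted problem is ill-posed. The proof starts from the standard two-point bound of optimal recovery \cite{MM,EHN}.

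\begin{proof}
Suppose that $\Phi_\beta\subset\cD(Q)$. If $x\in\Phi_\beta$ and $\|Kx\|\le\eta$, both $\pd=x$ and $\pd=-x$ can produce the observation $\hat r=0$. Hence
\begin{equation}\label{eq:twopoint}
\|Qx\|\le\varepsilon_\beta(\eta).
\end{equation}
Let $t=\eta^{2/(\beta+1)}$ and let $h\in\cN$ with $G_th\ne0$. The vector $x=\eta G_th/\|KG_th\|$ satisfies $\|Kx\|=\eta$ and $\|A^{-\beta/2}x\|\le t^{-(\beta+1)/2}\eta=1$. By \eqref{eq:dual}, $\ip{Qx}{A_Fh}=\eta\|KG_th\|$. So \eqref{eq:twopoint} gives, for every $h\in\cN$,
\begin{equation}\label{eq:test}
\eta\,\|KG_th\|\le\varepsilon_\beta(\eta)\,\|A_Fh\|,\qquad\eta=t^{(\beta+1)/2}.
\end{equation}
We shall also use the decomposition
\begin{equation}\label{eq:cut}
\check\varphi_\alpha-\pd=A^{-1}G_\alpha K^*U_n-(\Id-G_\alpha)A^{\beta/2}v .
\end{equation}

\medskip\noindent
$\bullet$ \emph{The equivalence.} Assume (a), and let $x=\check\varphi_\alpha-\pd$ with $\pd\in\Phi_\beta$. Apply Proposition \ref{prop:C3} with $t=\alpha$. By \eqref{eq:cut}, $\|\Lambda_kx\|\le\eta(2^k\alpha)^{-1/2}$ for $k\ge0$, and $\|\Lambda_kx\|\le(2^{k+1}\alpha)^{\beta/2}$ for $k<0$. Thus
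\[
\|x\|+\|Qx\|\le(1+2C)\left(\frac{\eta\,\alpha^{-1/2}}{1-2^{-1/2}}+\frac{\alpha^{\beta/2}}{1-2^{-\beta/2}}\right).
\]
The same proposition shows that $\pf$ exists and that $\|\pd-\pf\|$ is bounded on $\Phi_\beta$. Statement (b) follows, since
\[
\tilde\varphi_{\alpha,\rho}-\pf=\frac{x+\rho\,Qx}{1+\rho}+\frac{\pd-\pf}{1+\rho}.
\]
Statement (b) implies (c), with $\alpha=\delta^{-1/(\beta+1)}$ and $\rho=\infty$. Assume (c). Then $\varepsilon_\beta(t^{(\beta+1)/2})\le Ct^{\beta/2}$ for $t\le1$. Since $\|KG_th\|\ge\sqrt t\,\|G_th\|$, inequality \eqref{eq:test} gives $t\|G_th\|\le C\|A_Fh\|$. For $t>1$ we have $G_t=0$. This is [C3].

\medskip\noindent
$\bullet$ \emph{Proof of \eqref{eq:three}.} At $\alpha=\eta^{2/(\beta+1)}$ the residual is at most $\eta+\alpha^{(\beta+1)/2}=2\eta$. Hence $\hat\alpha\ge\eta^{2/(\beta+1)}$. Let $x=\check\varphi_{\hat\alpha}-\pd$. By \eqref{eq:cut}, $\|A^{-\beta/2}x\|\le\eta\hat\alpha^{-(\beta+1)/2}+1\le2$. By the definition of $\hat\alpha$, $\|Kx\|\le3\eta$. It remains to apply \eqref{eq:twopoint} to $x/3$.

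\medskip\noindent
$\bullet$ \emph{Proof of \eqref{eq:lower}.} The operator $A_F$ is injective and has no bounded inverse, so there are arbitrarily small $t>0$ such that $2t$ belongs to its spectrum. For such a $t$, choose unit vectors $h_m\in\cN$ with $\|A_Fh_m-2th_m\|\to0$. Then $\|A_Fh_m\|\to2t$, while $\|KG_th_m\|^2\ge\ip{A_Fh_m}{h_m}-t\to t$. By \eqref{eq:test}, $\varepsilon_\beta(\eta)^2\ge\eta^2/(4t)=\frac14\eta^{2\beta/(\beta+1)}$ at $\eta=t^{(\beta+1)/2}$.
\end{proof}

\section{Two illustrations}\label{sec:ill}

\begin{example}[Endogenous attribute, continued]\label{ex:counter}
We choose the basis of Section \ref{sec:ex1} so that [A1]--[A6] and [R] hold and \eqref{eq:rate} fails. Let $z_j=j^{-1/2}/\log(j+1)$, which is square summable. Enumerate the functions $f$, $\psi_m(Z)$ and $f\psi_m(Z)$, $m\ge1$, as $(\chi_j)_{j\ge1}$, with $\chi_1=f$. They form a uniformly bounded orthonormal basis of the centered functions. Let $g=c\sum_jj^{-4}z_j\chi_j$, where $c>0$ is such that $\|g\|=1$. Let $\phi_j$ be the image of $\chi_j$ under the reflection in the hyperplane orthogonal to $f-g$. This reflection exchanges $f$ and $g$, and $f-g$ is bounded and centered. Hence $(\phi_j)$ is an admissible basis, and $\ip{f}{\phi_j}=cj^{-4}z_j$.

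The function $\zeta=\sum_jz_j\phi_j$ satisfies $A\zeta=a^2c^{-1}f$. With $\pd=\phi_1$, assumptions [A1]--[A6] therefore hold for $\beta=\gamma=1$, and
\[
\pf=\phi_1-\lambda\zeta,\qquad\lambda=\frac{\ip{\phi_1}{f}}{\ip{\zeta}{f}}>0 .
\]
For large $J$, let $\sigma_J=(\sum_{J<j\le2J}z_j^2)^{1/2}$, which is of exact order $1/\log J$. Put $k=\sigma_J^{-1}\sum_{J<j\le2J}z_j\phi_j$ and $h=Pk$. Then $\|h\|\le1$ and $|\ip{\pf}{h}|=|\ip{\pf}{k}|=\lambda\sigma_J$. Since $\|h-k\|=|\ip{k}{f}|=O(J^{-4})$, we have $\|Ah\|=O(J^{-4})$ and $\|Kh\|\ge a(2J)^{-2}-O(J^{-4})$. Thus $\tau(h)=O(J^{-2})$. Proposition \ref{prop:oracle} with $J=\lceil\delta^{1/4}\rceil$ gives, for some $c'>0$ and all large $\delta$,
\[
\eor(\pd,\delta^{-1/2})^2\ge\frac{c'}{(\log\delta)^2}.
\]
The bound \eqref{eq:rate} would give $O(\delta^{-1/2})$, so Theorem 4.5 of \cite{CFL} does not hold as stated. Its proof assigns the regularity $\gamma$ to $A^{-1}BP^\perp\pd$, while [A6] gives $\gamma-1$.

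On the other hand, [C3] holds by Proposition \ref{prop:A4}, and $\phi_1$ satisfies [A3] for every $\beta>0$. By Theorem \ref{thm:any}, the two-step estimator can be tuned to have squared error $O(\delta^{-\beta/(\beta+1)})$ for any $\beta>0$.
\end{example}

We turn to the model of Section \ref{sec:ex2}, where [A4] and [A5] never hold. Our conditions become conditions on the smoothness of the propensity score $p$. Let $H^\nu$ be the Sobolev space on $\mathbb T$. Let $B^\nu_{2,\infty}$ be the Besov space of functions whose Fourier coefficients satisfy $\sum_{|m|\ge L}|y_m|^2=O(L^{-2\nu})$. We have $H^\nu\subset B^\nu_{2,\infty}$, and for $\nu>1/2$ both spaces are Banach algebras under pointwise multiplication \cite[Chapter 2]{BCD}. Put $\mathbb H_\beta=B^{2+2\beta}_{2,\infty}$ for $0<\beta<2$, and $\mathbb H_2=H^6$.

\begin{proposition}[Exogenous attribute, continued]
In the model of Section \ref{sec:ex2}, each of [C2] and [C3] is equivalent to $p\in H^2$. For $0<\beta\le2$, condition [C1] is equivalent to $p\in\mathbb H_\beta$.
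\end{proposition}

There are thus three regimes. If $p\in\mathbb H_\beta$, the penalized estimator satisfies \eqref{eq:rate}. If $p\in H^2\setminus\mathbb H_\beta$, the two-step estimator attains the optimal rate on the source class, and no tuning of the penalized estimator does. If $p\notin H^2$, the fair solution does not exist even for the score $\pd(Z,S)=S$.

\begin{proof}
We identify $\cN$ isometrically with $L^2(\mathbb T)$. By \eqref{eq:circle}, $PA\varphi=D^{-1}\sum_sp_sD^{-1}\varphi_s$ and $A_F=D^{-2}$. Hence $\varphi\in\cD(Q)$ if and only if $\sum_sp_sD^{-1}\varphi_s\in H^2$, and then
\begin{equation}\label{eq:Qcircle}
Q\varphi=D\left(p_0D^{-1}\varphi_0+p_1D^{-1}\varphi_1\right).
\end{equation}
If $p\in H^2$, the algebra property gives $\cD(Q)=\cE$, which is [C2]. The function $\pd=S$ is fixed by $A$, so it satisfies [A3] for every $\beta$. For this function the sum in \eqref{eq:Qcircle} equals $p$. By Proposition \ref{prop:C3}, [C3] therefore implies $p\in H^2$. This proves the first claim.

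The eigenvalues of $A_F$ are $(1+m^2)^{-2}$, $m\in\mathbb Z$. For $\beta<2$, we have $b_\alpha(y)=O(\alpha^{\beta/2})$ if and only if $y\in B^{2\beta}_{2,\infty}$. One direction follows from $\|\one_{(0,\alpha]}(A_F)y\|\le2b_\alpha(y)$, and the other from the summation in \eqref{eq:dyadic}. For $\beta=2$, monotone convergence shows that $b_\alpha(y)=O(\alpha)$ if and only if $y\in H^4$. In both cases the condition is $D^{-1}y\in\mathbb H_\beta$. Proposition \ref{prop:C1}, applied to $\pd=S$, now shows that [C1] implies $p\in\mathbb H_\beta$.

Conversely, let $p\in\mathbb H_\beta$. Then $p\in H^2$, and $f_s\in H^4$ is bounded away from zero, so $1/f_s\in H^4$. By \eqref{eq:circle}, $A$ maps $\cE$ boundedly into $H^4\times H^4$. The norm of $\cE$ is equivalent to that of $L^2(\mathbb T)\times L^2(\mathbb T)$. Complex interpolation therefore shows that $A^{\beta/2}$ maps $\cE$ into $H^{2\beta}\times H^{2\beta}$. If $\varphi$ satisfies [A3], then $D^{-1}\varphi_s\in H^{2+2\beta}\subset\mathbb H_\beta$. By \eqref{eq:Qcircle} and the algebra property, $D^{-1}Q\varphi\in\mathbb H_\beta$. Proposition \ref{prop:C1} gives [C1].
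\end{proof}

\section{Conclusions}

Whether a linear fairness constraint slows down the estimation of a structural function depends on the position of the fair subspace relative to the operator $K$. The penalized estimator keeps the usual rate exactly under [C1], and some estimator keeps it exactly under [C3]. Between the two conditions the order of the operations matters: the rate is lost when fairness is imposed inside the Tikhonov criterion, and it is recovered when the oblique projection is applied to an unconstrained estimator. For statistical parity with finitely many groups, and for irrelevance in prediction in a convolution model, both conditions reduce to explicit smoothness requirements.

Our results concern the observation model of \cite{CFL}, in which $K$ and $F$ are known and only the norm of the noise is controlled. The lower bounds are worst-case statements in this model, and additional information on the law of the noise can lead to faster rates. The two-step estimator relies on the exact projection $Q$, and we have not studied the effect of estimating the operators. Nonlinear constraints, such as those on the whole distribution of the score in each group, are also outside the scope of this work.

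\begin{thebibliography}{99}

\bibitem{CS} E. Chzhen and N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. \emph{Annals of Statistics}, 50, 2022. arXiv:2007.14265.

\bibitem{FS} K. Fukuchi and J. Sakuma. Demographic parity constrained minimax optimal regression under linear model. arXiv:2206.11546, 2022.

\bibitem{Feng} Y. Feng, W. Wang, R. K. W. Wong and X. Zhang. Fair regression under demographic parity: a unified framework. arXiv:2601.10623, 2026.

\bibitem{NP} W. K. Newey and J. L. Powell. Instrumental variable estimation of nonparametric models. \emph{Econometrica}, 71, 2003.

\bibitem{DFFR} S. Darolles, Y. Fan, J.-P. Florens and E. Renault. Nonparametric instrumental regression. \emph{Econometrica}, 79, 2011.

\bibitem{CR} X. Chen and M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory}, 27, 2011.

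\bibitem{CFL} S. Centorrino, J.-P. Florens and J.-M. Loubes. Fairness constraint in structural econometrics and application to fair estimation using instrumental variables. arXiv:2202.08977, 2022. All statements and labels quoted here refer to this version. See also: Fairness in machine learning and econometrics, in \emph{Econometrics with Machine Learning}, Springer, 2022, 217--250.

\bibitem{VL} C. Van Loan. On the method of weighting for equality-constrained least-squares problems. \emph{SIAM Journal on Numerical Analysis}, 22, 1985.

\bibitem{SBY} R. A. Shafiev, E. A. Bondar and I. Yu. Yastrebova. On continuous regularization method for a constrained pseudoinverse problem with additional restrictions on input operators. \emph{Uchenye Zapiski Kazanskogo Universiteta, Seriya Fiziko-Matematicheskie Nauki}, 158(1):106--116, 2016.

\bibitem{CMS} G. Corach, A. Maestripieri and D. Stojanoff. Oblique projections and Schur complements. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 67, 2001. arXiv:math/0006120.

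\bibitem{Neu} A. Neubauer. On converse and saturation results for Tikhonov regularization of linear ill-posed problems. \emph{SIAM Journal on Numerical Analysis}, 34:517--527, 1997.

\bibitem{And} R. Andreev, P. Elbau, M. V. de Hoop, L. Qiu and O. Scherzer. Generalized convergence rates results for linear inverse problems in Hilbert spaces. arXiv:1409.7610, 2014.

\bibitem{HW} T. Hohage and F. Weidling. Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods. \emph{SIAM Journal on Numerical Analysis}, 55, 2017. arXiv:1603.05133.

\bibitem{Shen} Z. Shen, N. Kallus, D. Meunier, H. Zenati, A. Gretton and A. Bibaut. Nonparametric instrumental variable analysis without structural equations: debiased inference on functionals of inverse problems with no solutions. arXiv:2604.24660, 2026.

\bibitem{BVB} G. Baquet and G. Van Bever. Nonparametric instrumental kernel regression: the well- and misspecified setting under general link conditions. arXiv:2611.21391, 2026.

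\bibitem{EHN} H. W. Engl, M. Hanke and A. Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{MM} A. A. Melkman and C. A. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. \emph{SIAM Journal on Numerical Analysis}, 16, 1979.

\bibitem{BCD} H. Bahouri, J.-Y. Chemin and R. Danchin. \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.

\end{thebibliography}

\end{document}
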